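\documentclass[11pt]{article}
\usepackage[numbers]{natbib}
\usepackage{fullpage,times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{array}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{openProblem}{Open Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dn}[1]{\|#1\|_{\diamond}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{Randomization Is Necessary for Fast Regularized Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated stochastic dual coordinate ascent trains an $L_2$-regularized linear predictor on $n$ examples with $\tilde O(n+\sqrt{n\kappa})$ vector operations, where $\kappa$ is the condition number. We prove that its random choices cannot be removed. Once $\kappa$ exceeds a power of $\log n$, every deterministic method that accesses the data through inner products needs $\Omega(n\min\{n,\kappa^{1/3}\})$ of them to reach constant accuracy, even with unlimited memory and scalar computation. This holds for ridge regression, logistic regression and SVM, and for smooth losses it is tight up to a constant factor. We also give a deterministic algorithm for arbitrary smooth losses whose total runtime in dimension $d\ge\kappa^{1/3}$ is $\tilde O(dn\kappa^{1/3})$.
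\end{abstract}

\section{Introduction}

Let $x_1,\ldots,x_n\in\reals^d$ be examples of Euclidean norm at most $R$, let $\phi_1,\ldots,\phi_n:\reals\to[0,\infty)$ be convex losses, and let $\lambda>0$. This paper is about the cost of solving
\begin{equation}\label{eq:P}
\min_{w\in\reals^d}P(w),\qquad P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2 .
\end{equation}
A vector $w$ is $\epsilon$-accurate when $P(w)\le\min P+\epsilon$. If each $\phi_i'$ is $(1/\gamma)$-Lipschitz, the condition number is $\kappa=R^2/(\lambda\gamma)$. Throughout, $\tilde O$ hides logarithmic factors.

Shalev-Shwartz and Zhang \cite{SZ} solve \eqref{eq:P} in time $\tilde O(d(n+\sqrt{n\kappa}))$. The factor $d$ is the price of one \emph{vector operation}, that is, an inner product or a linear combination of two vectors. Their method differs from a batch method in two ways: it updates after every example, and it picks the examples at random. Which of the two is responsible for its speed?

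A deterministic method has many ways to imitate sampling. It can order the examples according to what it has seen, compare them with one another, merge them, or build a preconditioner. The known separation between deterministic and randomized finite-sum optimization \cite{WS} does not exclude any of this, because it relies on complicated summands that stay hidden after many oracle calls. In \eqref{eq:P}, one nonzero gradient of a summand already reveals the direction of its example.

We show that none of these devices can replace randomness. Our main result is that the number of inner products needed by a deterministic method, for any of the standard smooth losses and a small constant accuracy, is
\[
\Theta\left(n\min\{n,\kappa^{1/3}\}\right),
\]
provided that $\kappa$ is at least polylogarithmic in $n$ and that $d$ is at least the square root of this quantity. The lower bound charges nothing for memory, linear combinations or scalar computation. It even allows any linear functional of the Gram matrix to be evaluated at unit cost.

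With the common choice $\lambda=R^2/n$, sampling thus reduces the cost from $n^{4/3}$ to $\tilde O(n)$. The gap is polynomial whenever $\kappa=n^a$ with $0<a<3$. For ridge regression the bound says that no deterministic incremental method improves on the worst case of batch conjugate gradients. The first open problem of \cite{SZ} asks for $\tilde O(n+\sqrt\kappa)$ operations of cost $d$. In our model, deterministic methods cannot reach even $\tilde O(n+\sqrt{n\kappa})$.

The table compares numbers of vector operations in the range $\kappa\le n^3$, without logarithmic factors. It also applies to SVM with the hinge loss if we put $\kappa=R^2/(\lambda\epsilon)$.
\begin{center}
\setlength{\extrarowheight}{4pt}
\begin{tabular}{l|l|l|c}\hline
Type & Algorithm or bound & Losses & Vector operations\\ \hline
Randomized & SDCA \cite{SDCA} & smooth & $n+\kappa$\\
 & Accelerated Prox-SDCA \cite{SZ} & smooth & $n+\sqrt{n\kappa}$\\ \hline
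Deterministic & Accelerated gradient \cite{Nes} & smooth & $n\sqrt\kappa$\\
 & Conjugate gradients \cite{AL,SW} & squared & $n\kappa^{1/3}$\\
 & \textbf{This paper, upper bound} & smooth & $n\kappa^{1/3}$\\
 & \textbf{This paper, lower bound} & squared, logistic, hinge, \ldots & $n\kappa^{1/3}$\\ \hline
\end{tabular}
\end{center}

\paragraph{Technical contribution:}
The resisting oracle of Nemirovski and Yudin \cite{NY} extends a chain of hidden directions, taking each new direction orthogonal to all earlier queries. That is impossible here. The Gram matrix has order $n$ and there are far more than $n$ queries, so every new link of the chain may contradict answers that were already given.

We let the contradictions occur and then cancel them. The Gram matrix contains a background that is close to the identity, and we perturb this background so that all past answers become true again. The difficulty is to keep the matrix positive semidefinite. For this we prove that any $pn$ linear measurements admit a large subspace in which a random rank-one matrix of norm $\theta$ can be imitated exactly by a matrix of norm $O(\theta p/n)$, as long as $p$ is at least polylogarithmic. We also prevent the perturbations from piling up in any one direction, and we remove the background exactly along the chain so that it does not act as a second regularizer. The outcome is a chain of about $p$ links of strength about $n/p$. Each link costs the algorithm $\Omega(n)$ queries, and the condition number is about $p^3$.

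For the runtime bound we keep the outer iteration of \cite{SZ} and replace the inner solver. A deterministic sketch splits $\reals^d$ into logarithmically many blocks, such that blocks of higher curvature are proportionally cheaper to update. The inner solver always updates the cheapest block that has a large gradient.

\paragraph{Additional related work:}
Lower bounds for general finite sums appear in \cite{AB,LZ,WS}. The deterministic complexity found in \cite{WS} has order $n\sqrt\kappa$, so its exponent differs from the one for linear predictors. Arjevani and Shamir \cite{AS} treat regularized loss minimization for oblivious linear iterations. Sun and Ye \cite{SY} show that cyclic coordinate descent can be polynomially slower than randomized coordinate descent. These last two results restrict the update rule, which we do not. Randomized methods can improve on \cite{SZ} for regression when $d\ll n$ \cite{Lev}.

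The exponent $1/3$ is familiar when the unit of cost is a whole matrix-vector product. It arises for conjugate gradients under a trace bound \cite{AL,SW}. The closest results to ours are those of Kornowski and Shamir \cite{KS} and of Karmarkar, O'Carroll and Sidford \cite{KOS1}, who show that the deterministic matrix-vector complexity of separation with margin $\varrho$ is $\tilde\Theta(\varrho^{-2/3})$. Efficient algorithms with that count, which use randomization, are given in \cite{KOS2}. See \cite{DEM} for matrix-vector lower bounds for linear systems. Such bounds do not imply ours, since $n$ adaptively chosen inner products can be much more useful than one matrix-vector product. SDCA itself is an example.

Bilinear and general linear queries to a matrix are studied in \cite{RWZ,KW}, and deterministic entry queries in \cite{BDM}. We know of no earlier superlinear lower bound on inner products for \eqref{eq:P} with $\kappa=O(n)$ that covers all deterministic algorithms. Our proof adapts two known ideas. The change of metric in Lemma~\ref{lem:scale} is a regularized version of the scalings of Forster \cite{For} and Gurvits \cite{Gur}. Freezing the directions that have grown too large is borrowed from discrepancy theory \cite{LM}. On the algorithmic side, low-rank preconditioning was used for ridge regression in \cite{GOS}.

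\section{Preliminaries}

For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and orthogonality refers to $\langle A,B\rangle=\tr(A^\top B)$. We write $u\vee v=uv^\top+vu^\top$. For a subspace $W$, we let $\Sym(W)$ be the set of symmetric matrices whose range lies in $W$. A standard Gaussian on $W$ is a centered Gaussian vector whose covariance is the projection onto $W$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\paragraph{The model.}
The algorithm knows $n,d,R,\lambda$ and the losses. Let $K$ be the Gram matrix, $K_{il}=x_i^\top x_l$. A \textbf{query} is a symmetric matrix $M$, and its answer is the real number $\langle M,K\rangle$. A \textbf{deterministic algorithm with $T$ queries} chooses each of $T$ queries as an arbitrary function of the earlier answers. It then outputs, as an arbitrary function of all answers, the coefficients of a vector $w\in\spn(x_1,\ldots,x_n)$. We take these functions to be defined on all sequences of answers, extending them arbitrarily if needed.

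An inner product between two linear combinations of the examples is one query. Hence the model contains gradient, conjugate gradient, quasi-Newton, incremental gradient and dual coordinate methods started at zero, with any deterministic rule for choosing examples. With random bits it also contains the method of \cite{SZ} for \eqref{eq:P}. It does not contain algorithms that work on individual coordinates of the examples, such as fast matrix multiplication.

\paragraph{Known results.}
If $g$ and $g'$ are centered Gaussians with $\mathrm{Cov}(g)\preceq\mathrm{Cov}(g')$, then $\E\psi(g)\le\E\psi(g')$ for every convex $\psi$. This follows from Jensen's inequality, and we call it \textbf{Gaussian comparison}. We also use the following three facts.

\begin{fact}[\cite{Tro,BBH}]\label{fact:gauss}
Let $Y=\sum_l\xi_lY_l$, where the $\xi_l$ are independent standard normal variables and the $Y_l$ are fixed $D_1\times D_2$ matrices. Put $D=D_1+D_2$ and
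\[
\sigma(Y)^2=\max\{\|\E YY^\top\|,\|\E Y^\top Y\|\},\qquad
\upsilon(Y)=\max_{\|b\|=1}\Big\|\sum_lb_lY_l\Big\|_F .
\]
Then $\E\|Y\|^2\le C\sigma(Y)^2\log D$ and $\E\|Y\|^2\le C\left(\sigma(Y)^2+\upsilon(Y)^2\log^3D\right)$.
\end{fact}

The first bound is the noncommutative Khintchine inequality. The second comes from the bound $\E\|Y\|\le2\sigma+C\sqrt{\sigma\upsilon}\log^{3/4}D$ of \cite{BBH} for symmetric matrices. Symmetric dilation gives the rectangular case. Since $\|Y\|$ is a $\sigma(Y)$-Lipschitz function of $\xi$, the Gaussian Poincar\'e inequality gives the second moments.

\begin{fact}[Kashin \cite{Kas}]\label{fact:kashin}
There is a constant $\delta\in(0,1)$ such that for every $N$ there are vectors $f_1,\ldots,f_{2N}$, forming two orthonormal bases of $\reals^N$, with $\sum_i|f_i^\top z|\ge4\delta\sqrt N\|z\|$ for all $z\in\reals^N$.
\end{fact}

\begin{fact}[Barvinok \cite{Bar}, Pataki \cite{Pat}]\label{fact:rank}
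If $m$ linear equations in a symmetric matrix have a positive semidefinite solution, then they have one of rank at most $\sqrt{2m}$.
\end{fact}

\section{Main Results}

Section~\ref{sec:lower} states the lower bound, and Sections~\ref{sec:queries} and~\ref{sec:runtime} give the algorithms that match it. The central result is Theorem~\ref{thm:main}, which is proved in Section~\ref{sec:proof}. The algorithms are analyzed in the appendix.

\subsection{The lower bound}\label{sec:lower}

The obstruction does not depend on the loss. Even when a short predictor fits all the examples exactly, a deterministic algorithm gets the sign wrong on a constant fraction of them.

\begin{theorem}\label{thm:main}
There are constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, $\Lambda\ge\log^{12}n$ and $\omega=\min\{n,\Lambda^{1/3}\}$. For every deterministic algorithm with at most $c_0n\omega$ queries, there are examples $x_1,\ldots,x_n$ of norm at most $1$, spanning a space of dimension at most $\sqrt{n\omega}$, such that:
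\begin{enumerate}
\item some $w^\circ$ with $\|w^\circ\|^2\le\Lambda$ satisfies $x_i^\top w^\circ=1$ for all $i$;
\item the output $w$ of the algorithm satisfies $x_i^\top w\le0$ for at least $c_0n$ indices $i$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:loss}
Let every $\phi_i$ equal a convex function $\phi\ge0$ with $\phi(0)>0$ and $\inf_{a>0}\phi(a)=0$. There are $c,C>0$, depending only on $\phi$, for which the following holds. Put $T=n\min\{n,(R^2/\lambda)^{1/3}\}$ and assume that $n\ge C$, $R^2/\lambda\ge C\log^{12}n$ and $d\ge\sqrt T$. Then every deterministic algorithm that returns a $c$-accurate solution of \eqref{eq:P} on all data makes at least $cT$ queries.
\end{corollary}

\begin{proof}
By rescaling, assume $R=1$. Choose $a>0$ with $\phi(a)\le c_0\phi(0)/4$, and apply Theorem~\ref{thm:main} with $\Lambda=\lambda^{-1}\min\{1,c_0\phi(0)/(2a^2)\}$. Then $P(aw^\circ)\le c_0\phi(0)/2$. Convexity gives $\phi\ge\phi(0)$ on $(-\infty,0]$, so the output has $P(w)\ge c_0\phi(0)$.
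\end{proof}

\begin{remark}
Suppose that an algorithm computes $T$ inner products, and that its linear combinations may also include vectors of $\reals^d$ that it writes down itself. If $d\ge n+2T+1$, this does not help. The adversary answers as if these vectors were orthogonal to the examples, and at the end places the examples in their orthogonal complement.
\end{remark}

\subsection{A matching number of queries}\label{sec:queries}

For the upper bounds we assume that every $\phi_i'$ is $(1/\gamma)$-Lipschitz, and that $P(0)\le1$, $\kappa\ge1$ and $\epsilon\in(0,1/2]$. Start from $V_0=\{0\}$ and repeat
\begin{equation}\label{eq:subspace}
w_t=\argmin_{w\in V_t}P(w),\qquad V_{t+1}=V_t+\spn(\nabla P(w_t)).
\end{equation}
For the squared loss this is the conjugate gradient method.

\begin{theorem}\label{thm:queries}
Iteration \eqref{eq:subspace} finds an $\epsilon$-accurate solution with $O(n\kappa^{1/3}\log(1/\epsilon))$ inner products.
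\end{theorem}

One can also read the whole Gram matrix with at most $n^2$ inner products. So for a smooth loss and a small constant accuracy, the bound of Corollary~\ref{cor:loss} is tight up to a constant factor.

\subsection{A matching runtime}\label{sec:runtime}

Theorem~\ref{thm:queries} does not count the scalar work of minimizing over $V_t$. We now describe an algorithm for which all the work is counted. We charge unit cost for an arithmetic operation or an evaluation of $\phi_i'$, and $O(dk^2)$ for the singular value decomposition of a $k\times d$ matrix.

Let $k=2^J$ be the largest power of two that is at most $\min\{d,\kappa^{1/3}\}$, and let $X$ be the matrix with rows $x_i^\top$. The Frequent Directions algorithm of Liberty \cite{Lib} deterministically computes, in time $O(ndk)$, a matrix $Y$ with at most $k$ rows such that
\begin{equation}\label{eq:FD}
0\preceq X^\top X-Y^\top Y\preceq(2nR^2/k)\,I .
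\end{equation}
(If $k\ge n$ we take $Y=X$.) Let $q_1,q_2,\ldots$ be the right singular vectors of $Y$ with nonzero singular values, in decreasing order of these values. For $0\le j<J$, let $B_j$ be the span of the $q_i$ with $2^j\le i<2^{j+1}$. Let $B_J$ be the orthogonal complement of $B_0+\cdots+B_{J-1}$. We write $\nabla_j$ for the projection of a gradient onto $B_j$, and set
\[
\rho=\frac{R^2}{\gamma k},\qquad \ell_j=5\rho\,2^{J-j}.
\]
We run the outer iteration of \cite{SZ} with proximal weight $\rho$, and solve its subproblems as follows.

\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\begin{center}\textbf{\texttt{Procedure LazyDescent}}$(y,\epsilon')$\end{center}
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{Goal:} minimize $F(w)=P(w)+\frac\rho2\|w-y\|^2$ to accuracy $\epsilon'$\\
\textbf{Initialize} $w=0$ and $\zeta=\|\nabla F(0)\|$\\
\textbf{While} $(J+1)\zeta^2>2\rho\epsilon'$:\\
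\> $\zeta\leftarrow\zeta/2$\\
\> \textbf{Repeat:}\\
\>\> compute $\nabla_jF(w)$ for $j=0,1,\ldots,J$, stopping at the first $j$ with $\|\nabla_jF(w)\|>\zeta$\\
\>\> if there is no such $j$, leave the inner loop\\
\>\> $w\leftarrow w-\nabla_jF(w)/\ell_j$\\
\textbf{Return} $w$
\end{tabbing}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:runtime}
The resulting algorithm is deterministic and finds an $\epsilon$-accurate solution of \eqref{eq:P} in time
\[
O\left(dn\left(\kappa^{1/3}+\sqrt{\kappa/d}\right)\log^3(\kappa/\epsilon)\right).
\]
In particular, its runtime is $\tilde O(dn\kappa^{1/3})$ when $d\ge\kappa^{1/3}$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first show how to hide one low-rank matrix from a given family of queries. Then we build the adversary, and finally we turn its matrix into a set of examples.

Throughout this section $N$ is larger than a suitable absolute constant and $\log^4N\le p\le N$. We measure perturbations by the norm
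\[
\dn{E}=\Big(\|E\|^2+\frac pN\|E\|_F^2\Big)^{1/2}.
\]
Multiplying $E$ on either side by a matrix $A$ increases this norm by a factor of at most $\|A\|$.

\subsection{Hiding a low-rank matrix}

The obvious way to imitate a matrix on a space of queries is to project it onto that space. The projection may be concentrated on a few heavily queried directions, so we first change the metric to make those directions expensive.

\begin{lemma}\label{lem:scale}
Let $\cM$ be an $m$-dimensional space of symmetric operators on a Euclidean space, with $m\ge1$, and let $t>0$. There are $A\succ0$ and an orthonormal basis $M_1,\ldots,M_m$ of $A^{1/2}\cM A^{1/2}$ such that
\[
\sum_aM_a^2=t(A^{-1}-I).
\]
\end{lemma}

\begin{proof}
Fix a basis $N_1,\ldots,N_m$ of $\cM$. For $A\succ0$, let $\Gamma(A)$ be the Gram matrix of the operators $A^{1/2}N_aA^{1/2}$, so that $\Gamma(A)_{ab}=\tr(AN_aAN_b)$. Define
\[
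\Psi(A)=\tfrac12\log\det\Gamma(A)+t\left(\tr A^{-1}+\log\det A\right).
\]
Let $a_1\le a_2\le\cdots$ be the eigenvalues of $A$. Since $\Gamma(A)\succeq a_1^2\,\Gamma(I)$, we have
\[
\Psi(A)\ge\tfrac12\log\det\Gamma(I)+m\log a_1+t\sum_i(1/a_i+\log a_i).
\]
The right-hand side tends to infinity when an eigenvalue tends to zero or to infinity. Hence $\Psi$ has a minimizer $A\succ0$.

A change of the basis $N_a$ only adds a constant to $\Psi$, so we may assume that the operators $M_a=A^{1/2}N_aA^{1/2}$ are orthonormal. For symmetric $Y$, the derivative of $\Psi(A^{1/2}(I+sY)A^{1/2})$ at $s=0$ is
\[
\tr\Big(Y\sum_aM_a^2\Big)-t\tr(YA^{-1})+t\tr Y .
\]
It vanishes for every $Y$, which proves the identity.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $W\subseteq\reals^{N+1}$ be a subspace of dimension at most $N$, and let $\cM$ be a space of symmetric matrices of dimension at most $pN$. There are a subspace $U\subseteq W$ with $\dim U\ge\dim W-N/20$ and a linear map $\mathcal T:\Sym(U)\to\Sym(W)$ such that
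\[
Y-\mathcal T(Y)\perp\cM\quad\text{for all }Y\in\Sym(U),
\qquad\text{and}\qquad
\E\dn{\mathcal T(g\vee h)}^2\le C_0p^2 .
\]
Here $g$ and $h$ are independent standard Gaussians on $U$, and $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Compress the elements of $\cM$ to $W$ and work inside $W$. This does not change their inner products with matrices in $\Sym(W)$. If the compressed space is zero, take $U=W$ and $\mathcal T=0$. Otherwise let $m\le pN$ be its dimension, and apply Lemma~\ref{lem:scale} with $t=20p$.

The identity in that lemma gives $A\preceq I$ and $\tr(A^{-1}-I)=m/t\le N/20$. Let $U$ be spanned by the eigenvectors of $A^{-1}$ with eigenvalue at most $2$. Its codimension in $W$ is at most $N/20$. With $\Pi_U$ denoting the projection onto $U$, define
\[
F_a=A^{1/2}M_aA^{1/2},\qquad K_a=\Pi_UA^{-1/2}M_aA^{-1/2}\Pi_U,\qquad
\mathcal T(Y)=\sum_a\langle K_a,Y\rangle F_a .
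\]
For $Y\in\Sym(U)$, the matrix $A^{-1/2}\mathcal T(Y)A^{-1/2}$ is the orthogonal projection of $A^{-1/2}YA^{-1/2}$ onto $A^{1/2}\cM A^{1/2}$. Therefore $Y-\mathcal T(Y)\perp\cM$.

We have $\|A\|\le1$ and $\|A^{-1/2}\Pi_U\|^2\le2$, and $\sum_aM_a^2$ is at most $tI$ on $U$. Consequently,
\begin{equation}\label{eq:squares}
\sum_aF_a^2\preceq A^{1/2}\Big(\sum_aM_a^2\Big)A^{1/2}=t(I-A)\preceq tI,\qquad\sum_aK_a^2\preceq4tI .
\end{equation}
Since the $M_a$ are orthonormal, every $b\in\reals^m$ also satisfies
\begin{equation}\label{eq:bessel}
\Big\|\sum_ab_aF_a\Big\|_F\le\|b\|,\qquad\Big\|\sum_ab_aK_a\Big\|_F\le2\|b\| .
\end{equation}

Write $\mathcal T(g\vee h)=2Z(g,h)$, where $Z(g,h)=\sum_a(g^\top K_ah)F_a$. By \eqref{eq:bessel},
\[
\E\|Z\|_F^2\le\sum_a\E(g^\top K_ah)^2=\sum_a\|K_a\|_F^2\le4pN .
\]
It remains to prove that $\E\|Z\|^2\le Cp^2$. Consider the two Gaussian matrices
\[
Z_1(g)=\sum_a(K_ag)^\top\otimes F_a,\qquad Z_2(g)=[K_1g,\ldots,K_mg].
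\]
Their dimensions are at most $N^2$. The blocks of $Z_1(g)$ are the matrices $Z(g,e)$, where $e$ ranges over an orthonormal basis of $W$. So for fixed $g$, the symmetric Gaussian matrix $Z(g,h)$ has $\sigma=\|Z_1(g)\|$. By \eqref{eq:bessel} it has $\upsilon\le\|Z_2(g)\|$. Fact~\ref{fact:gauss} gives
\begin{equation}\label{eq:twostep}
\E\|Z\|^2\le C\left(\E\|Z_1\|^2+\log^3N\cdot\E\|Z_2\|^2\right).
\end{equation}

For $Z_2$ we have $\E Z_2Z_2^\top=\sum_aK_a^2\preceq4tI$. The matrix $\E Z_2^\top Z_2$ is the Gram matrix of the $K_a$, which is at most $4I$ by \eqref{eq:bessel}. The first bound of Fact~\ref{fact:gauss} yields $\E\|Z_2\|^2\le Cp\log N$.

For $Z_1$ we have
\[
\E Z_1Z_1^\top=\sum_{a,b}\langle K_a,K_b\rangle F_aF_b\preceq4\sum_aF_a^2\preceq4tI,
\qquad
\E Z_1^\top Z_1=\Big(\sum_aK_a\otimes F_a\Big)^2 .
\]
The sum $\sum_aK_a\otimes F_a$ is the product of the block row $(K_a\otimes I)_a$ and the block column $(I\otimes F_a)_a$. By \eqref{eq:squares} its norm is at most $2t$, so $\sigma(Z_1)\le2t$. For a unit vector $g$, \eqref{eq:bessel} and \eqref{eq:squares} give $\|Z_1(g)\|_F^2\le\sum_a\|K_ag\|^2\le4t$, so $\upsilon(Z_1)^2\le4t$. The second bound of Fact~\ref{fact:gauss} yields $\E\|Z_1\|^2\le C(p^2+p\log^3N)$.

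Substituting in \eqref{eq:twostep} gives $\E\|Z\|^2\le C(p^2+p\log^4N)\le Cp^2$.
\end{proof}

\subsection{The adversary}

Index the coordinates of $\reals^{N+1}$ by $0,\ldots,N$. Let $\delta$ and $f_1,\ldots,f_{2N}\in e_0^\perp$ be given by Fact~\ref{fact:kashin}.

\begin{lemma}\label{lem:adversary}
There is a constant $\eta\in(0,1)$ with the following property. Suppose that $\log^4N\le p\le\eta N/6$, let $k$ be an integer with $1\le k\le p$, and put $\chi=\eta\delta^2N/(24pk^2)$. Consider a deterministic algorithm that makes at most $k\lfloor N/20\rfloor$ linear queries to a symmetric matrix of order $N+1$ and outputs a vector in $\reals^{N+1}$. There is a matrix $G$ of rank at most $1+\sqrt{2pN}$ with
\begin{equation}\label{eq:admissible}
G\succeq\chi e_0e_0^\top,\qquad e_0^\top Ge_0\le N,\qquad f_i^\top Gf_i=1\ \text{ for all }i,
\end{equation}
on which the output $\alpha$ satisfies $(e_0+\nu)^\top G\alpha=0$ for some $\nu\perp e_0$ with $\|\nu\|\le\delta$.
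\end{lemma}

\begin{proof}
We take $\eta$ sufficiently small in terms of $C_0$, and set
\[
\tau^2=\eta/p,\qquad\theta=\tau^2N\ge6,\qquad s^2=\frac{\delta^2\theta}{12k}.
\]
Divide the queries into $k$ consecutive phases of at most $N/20$ queries each. Phase $j$ is answered according to a matrix $G_{j-1}$, and it is followed by step $j$ of the construction, which produces $G_j$. Let $\cM_j$ be the span of the matrices $f_if_i^\top$ and of the queries in the first $j$ phases. Note that $\dim\cM_j+2\le pN$.

\paragraph{The state after step $j$.}
We maintain vectors $v_i,r_i$ and numbers $\beta_i>0$ for $0\le i\le j$, and symmetric matrices $S_{-2},\ldots,S_{j-1}$ and $D_j$. With $\mu_0=1$ and $\mu_i=1+\beta_i$ for $i\ge1$, define
\begin{align}
H_j&=I+S_{j-2}+S_{j-1}+D_j,\nonumber\\
G_j&=\Big(H_j-\sum_{i=0}^j\beta_iv_iv_i^\top\Big)+\sum_{i=1}^j\mu_{i-1}(v_{i-1}-v_i)(v_{i-1}-v_i)^\top+\mu_jv_jv_j^\top.\label{eq:G}
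\end{align}
The first bracket is the background and the remaining terms are the chain. The matrices $S_i$ accumulate the corrections of the even and the odd steps separately. We write $\cM_j^+=\cM_j+\spn(S_{j-2})$.

We also maintain subspaces $L_j\subseteq W_j\subseteq e_0^\perp$ and a linear map $E_j:L_j\to\Sym(W_j)$. This map is kept in reserve to hide the next link. The following properties will hold, with $C_1=1960\,C_0$.
\begin{enumerate}
\item[(P1)] For $0\le i,l\le j$, we have $H_jr_i=\beta_iv_i$, and $r_i^\top v_l$ is $1$ if $i=l$ and $0$ otherwise. For $1\le i\le j$, we have $\theta/4\le\|v_i\|^2\le2\theta$ and $\beta_i\le6/\theta$. In particular, $1\le\mu_i\le2$.
\item[(P2)] For $i\le j-1$, we have $\|S_i\|\le1/5$ and $\|S_i\|_F^2\le7\theta\max\{i,0\}$. Moreover, $D_j\in\Sym(W_j)$ and $\dn{D_j}\le\sqrt\eta/2$. In particular, $\frac12I\preceq H_j\preceq\frac32I$.
\item[(P3)] We have $\dim L_j\ge0.8N-1$. Every $x\in L_j$ satisfies $v_j\vee x-E_j(x)\perp\cM_j^+$, and $E_j(x)r_i=0$ for $0\le i\le j$. A standard Gaussian $h$ on $L_j$ satisfies $\E\dn{E_j(\tau h)}^2\le C_1\eta^2$.
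\item[(P4)] If $j\ge1$, then $G_j-G_{j-1}\perp\cM_j$.
\end{enumerate}
For $j=0$ take $v_0=se_0$, $r_0=e_0/s$, $\beta_0=1/s^2$, $S_{-2}=S_{-1}=D_0=0$, $L_0=W_0=e_0^\perp$ and $E_0=0$. Property (P3) holds because $f_i\perp v_0$, and the others are immediate. Now let $1\le j\le k$, and assume the properties for $j-1$.

\paragraph{Choosing $v_j$.}
Call an eigenvector of $S_{j-2}$ \emph{frozen} if its eigenvalue exceeds $1/10$ in absolute value. Since $\|S_{j-2}\|_F^2\le7\theta p=7\eta N$, the frozen eigenvectors span at most $700\eta N\le N/20$ dimensions. Let $W_j$ be the orthogonal complement of these eigenvectors and of $r_0,\ldots,r_{j-1}$. Then $W_j\subseteq e_0^\perp$, and $\dim W_j\ge0.9N$ because $j\le N/20$. Lemma~\ref{lem:hide}, applied to $W_j$ and $\cM_j^+$, gives $U_j$ and $\mathcal T_j$ with $\dim U_j\ge0.85N$.

Let $V$ consist of the $x\in L_{j-1}\cap U_j$ for which $v_{j-1}\vee x-E_{j-1}(x)$ is orthogonal to all the queries of phase $j$. These are at most $N/20$ linear conditions on $x$. If $j=k$, the output $\alpha$ is already determined, and we also require $x\perp\alpha$. Both $L_{j-1}$ and $U_j$ lie in $e_0^\perp$, so $N\ge\dim V\ge0.6N-2\ge N/2$.

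Let $\Pi$ be the projection onto $V$, let $g$ be a standard Gaussian on $V$, and put
\[
v_j=\tau g,\qquad Q_j=\tau^2\left(\Pi+\mathcal T_j(gg^\top-\Pi)\right)\in\Sym(W_j).
\]
By Lemma~\ref{lem:hide},
\begin{equation}\label{eq:Q}
v_jv_j^\top-Q_j\perp\cM_j^+ .
\end{equation}
If $g'$ is an independent copy of $g$, then $gg^\top-g'g'^\top=\frac{g+g'}{\sqrt2}\vee\frac{g-g'}{\sqrt2}$, and the two factors are independent standard Gaussians on $V$. Jensen's inequality and Gaussian comparison therefore give $\E\dn{\mathcal T_j(gg^\top-\Pi)}^2\le C_0p^2$. Since $\dn{\Pi}^2\le1+p$, it follows that $\E\dn{Q_j}^2\le C\eta^2$. Gaussian comparison also gives
\[
\E\dn{E_{j-1}(v_j)}^2\le C_1\eta^2,\qquad\E\dn{\mathcal T_j(v_j\vee\tau h)}^2\le C_0\eta^2,
\]
where $h$ is an independent standard Gaussian on $U_j$. By Chebyshev's inequality, $N/4\le\|g\|^2\le2N$ with probability at least $0.9$. After three applications of Markov's inequality, we can thus fix a value of $g$ for which $\theta/4\le\|v_j\|^2\le2\theta$ and
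\begin{equation}\label{eq:good}
\dn{Q_j}\le\frac{\sqrt\eta}6,\qquad\dn{E_{j-1}(v_j)}\le\frac{\sqrt\eta}4,\qquad
\E_h\dn{\mathcal T_j(v_j\vee\tau h)}^2\le10C_0\eta^2 .
\end{equation}
The first two bounds use that $\eta$ is small. Define
\[
D_j=-(1+\mu_{j-1})Q_j,\qquad S_{j-1}=S_{j-3}+\Delta,\qquad\text{where }\Delta=D_{j-1}+\mu_{j-1}E_{j-1}(v_j).
\]

\paragraph{Verifying (P2).}
The claims about $D_j$ follow from \eqref{eq:good}. If $j=1$ then $S_0=0$, so let $j\ge2$. We have $\Delta\in\Sym(W_{j-1})$ and $\dn\Delta\le\sqrt\eta$. Hence $\|\Delta\|\le1/10$ and $\|\Delta\|_F^2\le\eta N/p=\theta$.

The space $W_{j-1}$ is orthogonal to the frozen eigenvectors of $S_{j-3}$. So $S_{j-1}$ is block diagonal with respect to their span and its complement. On the first block it equals $S_{j-3}$, and on the second its norm is at most $1/10+\|\Delta\|$. Thus $\|S_{j-1}\|\le1/5$.

Since $S_{j-3}\in\cM_{j-1}^+$, relations \eqref{eq:Q} and (P3) for step $j-1$ give
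\[
\langle S_{j-3},\Delta\rangle=\left\langle S_{j-3},\ -(1+\mu_{j-2})v_{j-1}v_{j-1}^\top+\mu_{j-1}\,v_{j-1}\vee v_j\right\rangle\le\tfrac15(6\theta+8\theta)\le3\theta .
\]
Therefore $\|S_{j-1}\|_F^2\le\|S_{j-3}\|_F^2+7\theta$, which completes (P2).

\paragraph{Verifying (P1) and (P4).}
Set
\[
\beta_j=\frac1{v_j^\top H_j^{-1}v_j},\qquad r_j=\beta_jH_j^{-1}v_j .
\]
Then $H_jr_j=\beta_jv_j$ and $r_j^\top v_j=1$. The bounds on $H_j$ give $\beta_j\le3/(2\|v_j\|^2)\le6/\theta$ and $\|r_j\|\|v_j\|\le3$. By construction,
\begin{equation}\label{eq:dH}
H_j-H_{j-1}=\mu_{j-1}E_{j-1}(v_j)-(1+\mu_{j-1})Q_j .
\end{equation}
Let $i<j$. Both terms in \eqref{eq:dH} annihilate $r_i$, so $H_jr_i=\beta_iv_i$ remains true. We have $r_i^\top v_j=0$ because $v_j\in W_j$. Also $\beta_i\,r_j^\top v_i=r_j^\top H_jr_i=\beta_j\,v_j^\top r_i=0$. This proves (P1).

From \eqref{eq:G}, \eqref{eq:dH} and $\mu_j-\beta_j=1$ we obtain
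\[
G_j-G_{j-1}=(1+\mu_{j-1})\left(v_jv_j^\top-Q_j\right)-\mu_{j-1}\left(v_{j-1}\vee v_j-E_{j-1}(v_j)\right).
\]
The first term is orthogonal to $\cM_j$ by \eqref{eq:Q}. The second is orthogonal to $\cM_{j-1}$ by (P3), and to the queries of phase $j$ because $v_j\in V$. This proves (P4).

\paragraph{Preparing the next link.}
For $u\in U_j$, put $\tilde E(u)=\mathcal T_j(v_j\vee u)$. This matrix hides $v_j\vee u$, but it need not annihilate $r_j$. To repair this, consider the linear map $\Theta:U_j\to W_j$ given by $\Theta u=\tilde E(u)r_j$. By \eqref{eq:good} and the bound $\|r_j\|^2\le36/\theta$,
\[
\|\Theta\|_F^2=\tau^{-2}\,\E_h\|\tilde E(\tau h)r_j\|^2\le\frac N\theta\cdot\frac{36}\theta\cdot10C_0\eta^2\le10C_0\eta^2N .
\]
So at most $N/20$ singular values of $\Theta$ exceed $1/2$. There is therefore a subspace $U'\subseteq U_j$ of dimension at least $0.8N-1$ on which $\|\Theta u\|\le\|u\|/2$ and $r_j^\top\Theta u=0$. The map $u\mapsto u-\Theta u$ is injective on $U'$, and its inverse has norm at most $2$. Let $L_j\subseteq W_j$ be its image. For $x=u-\Theta u$ with $u\in U'$, define
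\[
E_j(x)=\tilde E(u)-v_j\vee\Theta u\ \in\Sym(W_j).
\]
Then $v_j\vee x-E_j(x)=v_j\vee u-\mathcal T_j(v_j\vee u)$, which is orthogonal to $\cM_j^+$. The matrix $E_j(x)$ annihilates $r_0,\ldots,r_{j-1}$ because it belongs to $\Sym(W_j)$, and
\[
E_j(x)r_j=\Theta u-(r_j^\top\Theta u)\,v_j-(r_j^\top v_j)\,\Theta u=0 .
\]
Finally, $v_j\vee\Theta u=v_jr_j^\top\tilde E(u)+\tilde E(u)r_jv_j^\top$, so $\dn{E_j(x)}\le7\dn{\tilde E(u)}$. If $x$ is a standard Gaussian on $L_j$, then $u$ is a Gaussian on $U_j$ with covariance at most $4I$. Gaussian comparison and \eqref{eq:good} give $\E\dn{E_j(\tau x)}^2\le49\cdot4\cdot10\,C_0\eta^2=C_1\eta^2$. This proves (P3) and completes the induction.

\paragraph{The final matrix.}
The spaces $\cM_j$ increase, so (P4) gives $G_k-G_{j-1}\perp\cM_j$ for $1\le j\le k$. Hence all the answers are correct for $G_k$, and $f_i^\top G_kf_i=f_i^\top G_0f_i=1$. Since $H_ke_0=e_0$ and $v_i\perp e_0$ for $i\ge1$, we also have $e_0^\top G_ke_0=s^2\le N$.

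By (P1), the vectors $\sqrt{\beta_i}\,H_k^{-1/2}v_i$ are orthonormal. So the background in \eqref{eq:G} is positive semidefinite. The $k+1$ vectors $v_0-v_1,\ldots,v_{k-1}-v_k,v_k$ sum to $v_0$, and their weights in \eqref{eq:G} are at least $1$. The Cauchy--Schwarz inequality gives
\[
G_k\succeq\frac{v_0v_0^\top}{k+1}\succeq\frac{s^2}{2k}\,e_0e_0^\top=\chi e_0e_0^\top .
\]
Thus $G_k$ satisfies \eqref{eq:admissible}.

Let $\nu=s\sum_{i=1}^kr_i$, so that $e_0+\nu=s\sum_{i=0}^kr_i$. By (P1), $\nu\perp e_0$ and
\[
\|\nu\|^2\le2\nu^\top H_k\nu=2s^2\sum_{i=1}^k\beta_i\le\frac{12ks^2}\theta=\delta^2 .
\]
Again by (P1), the background annihilates every $r_i$, and $e_0+\nu$ is orthogonal to every $v_{i-1}-v_i$. Therefore $G_k(e_0+\nu)=s\mu_kv_k$, and this vector was chosen orthogonal to $\alpha$.

It remains to reduce the rank. Require of a symmetric matrix $Y$ that $Y+\chi e_0e_0^\top-G_k$ be orthogonal to $\cM_k$, to $e_0e_0^\top$ and to $(e_0+\nu)\vee\alpha$. These are at most $pN$ linear equations, and $G_k-\chi e_0e_0^\top$ is a positive semidefinite solution. By Fact~\ref{fact:rank} there is a solution $Y\succeq0$ of rank at most $\sqrt{2pN}$. The matrix $G=Y+\chi e_0e_0^\top$ produces the same answers as $G_k$, and has all the stated properties.
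\end{proof}

\subsection{From the matrix to the examples}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
N=\lfloor n/4\rfloor,\qquad p=\min\{\Lambda^{1/3},\eta N/6\},\qquad k=\lfloor\delta\sqrt\eta\,p/10\rfloor .
\]
For large $n$ these values satisfy the assumptions of Lemma~\ref{lem:adversary}, and $k\lfloor N/20\rfloor\ge c_0n\omega$ if $c_0$ is small enough. Let $a_1,\ldots,a_n$ list the $4N$ vectors $\frac12(e_0/\sqrt N\pm f_i)$, with the first one repeated if $4N<n$.

To a matrix $G=\Phi\Phi^\top$ we associate the examples $x_l=\Phi^\top a_l$. Their Gram matrix has entries $a_l^\top Ga_{l'}$, so every query to it is a linear query to $G$. An output $w=\sum_lb_lx_l$ equals $\Phi^\top\alpha$ for $\alpha=\sum_lb_la_l$. The given algorithm therefore defines an algorithm as in Lemma~\ref{lem:adversary}. Take $G$ and $\nu$ from that lemma.

The examples span at most $1+\sqrt{2pN}\le\sqrt{n\omega}$ dimensions. By \eqref{eq:admissible} and the triangle inequality, they have norm at most $1$. Since $\Phi\Phi^\top\succeq\chi e_0e_0^\top$, there is a vector $u$ with $\Phi u=e_0$ and $\|u\|^2\le1/\chi$. Then $w^\circ=2\sqrt N u$ satisfies $x_l^\top w^\circ=1$ for all $l$, and
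\[
\|w^\circ\|^2\le\frac{4N}\chi=\frac{96\,pk^2}{\eta\delta^2}\le p^3\le\Lambda .
\]

For the second claim, write $G\alpha=z_0e_0+z$ with $z\perp e_0$. The equation $(e_0+\nu)^\top G\alpha=0$ gives $|z_0|\le\delta\|z\|$. The values $x_l^\top w=a_l^\top G\alpha$ are the numbers $\frac12(z_0/\sqrt N\pm f_i^\top z)$. So for each $i$ in the set
\[
\mathcal I=\{i:|f_i^\top z|\ge\delta\|z\|/\sqrt N\},
\]
one of the two corresponding examples has $x_l^\top w\le0$. If $z=0$, then $|\mathcal I|=2N$. Otherwise, Fact~\ref{fact:kashin} and the identity $\sum_i(f_i^\top z)^2=2\|z\|^2$ give
\[
4\delta\sqrt N\|z\|\le\sum_i|f_i^\top z|\le2\delta\sqrt N\|z\|+\sqrt{2|\mathcal I|}\,\|z\| .
\]
Hence $|\mathcal I|\ge2\delta^2N$, which is at least $c_0n$ if $c_0$ is small enough.
\end{proof}

\section{Applications}

\subsection{Ridge regression and logistic regression}

Corollary~\ref{cor:loss} applies to the squared loss $\frac12(a-1)^2$, the logistic loss $\log(1+e^{-a})$ and the squared hinge loss $\frac12[1-a]_+^2$. These losses are smooth, so Theorem~\ref{thm:queries} applies as well. Their deterministic complexity at a small constant accuracy is therefore $\Theta(n\min\{n,\kappa^{1/3}\})$ in the range of the corollary. In particular, for $\lambda=R^2/n$ and $d\ge n^{2/3}$ it is $\Theta(n^{4/3})$, while SDCA uses $O(n\log n)$ inner products \cite{SDCA}.

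\subsection{Linear SVM}

For the hinge loss $[1-a]_+$, put $\kappa=R^2/(\lambda\epsilon)$. Smoothing with parameter $\gamma=\epsilon$ lowers the loss by at most $\epsilon/2$ \cite{SZ}. So Theorem~\ref{thm:runtime} solves SVM deterministically in time $\tilde O(dn\kappa^{1/3})$ when $d\ge\kappa^{1/3}$. The dependence on both $\lambda$ and $\epsilon$ is optimal in our model, up to logarithms.

\begin{corollary}
There are $c,C>0$ such that if $d\ge n\ge C$, $\lambda\le cR^2$, $\epsilon\le c$ and $\kappa\ge C\log^{12}n$, then every deterministic $\epsilon$-accurate SVM algorithm makes at least $cn\min\{n,\kappa^{1/3}\}$ queries.
\end{corollary}

\begin{proof}
Rescale so that $R^2=2$. Put $m=\lfloor n/7\rfloor\ge n/8$, $t=32\epsilon/c_0\le1$ and $\Lambda=c_0/(8\lambda t)$. Given $x_1,\ldots,x_m$ of norm at most $1$, form the examples $(x_i,1-t)$. Add $2m$ copies of $(0,-1)$, $4m$ copies of $(0,1)$, and $n-7m$ zero vectors. The new Gram matrix is an affine function of the old one, so each query to it costs one query to the old one. Up to an additive constant,
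\[
nP(w,b)=\sum_{i=1}^m[1-(1-t)b-x_i^\top w]_++\frac{\lambda n}2\|w\|^2+\psi(b),
\]
where $\psi(b)=2m[1+b]_++4m[1-b]_++\frac{\lambda n}2b^2$. Since $\lambda n\le m$, the one-sided derivatives of $\psi$ at $1$ show that $\psi(b)\ge\psi(1)+m|b-1|$. The first sum is $m$-Lipschitz in $b$, so $P(w,b)\ge P(w,1)$.

Apply Theorem~\ref{thm:main} with $m$ examples and the above $\Lambda=\Theta(\kappa)$. If the algorithm makes too few queries, its output satisfies
\[
P(w,b)-P(tw^\circ,1)\ge\frac{c_0mt}n-\frac\lambda2t^2\Lambda\ge\frac{c_0t}{16}=2\epsilon .\qedhere
\]
\end{proof}

\subsection{Coordinate descent for linear systems}

Let $f(\alpha)=\frac12\alpha^\top A\alpha-\mathbf 1^\top\alpha$ on $\reals^n$, where $A\succeq I$ and $A_{ii}\le2$. Randomized coordinate descent reaches expected error $\epsilon$ with $O(n\log(n/\epsilon))$ partial derivatives \cite{LL}. No deterministic ordering, momentum rule or use of memory comes close to this.

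\begin{corollary}
There is $c>0$ such that, for large $n$, every deterministic algorithm that minimizes all such $f$ to within $c$ needs at least $cn^{4/3}$ evaluations of function values, directional derivatives or entries of $A$.
\end{corollary}

\begin{proof}
Consider \eqref{eq:P} with the loss $\frac12(a-1)^2$, $R=1$ and $\lambda=1/n$, and put $A=I+K$. Each of the evaluations is one query to $K$. The minimizer $\alpha^*=A^{-1}\mathbf 1$ of $f$ gives the minimizer $\sum_i\alpha_i^*x_i$ of $P$. For $w=\sum_i\alpha_ix_i$, the bound $\|K\|\le n$ yields
\[
P(w)-\min P=\frac1{2n}(\alpha-\alpha^*)^\top KA(\alpha-\alpha^*)\le f(\alpha)-\min f .
\]
Now apply Corollary~\ref{cor:loss}.
\end{proof}

\subsection{Few random bits}

Suppose that an algorithm uses $b$ random bits and $T'$ queries, and succeeds with positive probability on every input. We can run it with all $2^b$ seeds and keep the best output, since evaluating $P$ takes $n+1$ inner products. In the setting of Corollary~\ref{cor:loss}, this gives $2^b(T'+n+1)\ge cT$. For $\lambda=R^2/n$, a nearly linear number of queries therefore requires $b\ge(\frac13-o(1))\log_2n$.

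\section{Discussion and Open Problems}

Among methods built from vector operations, processing the examples one at a time gives no worst-case advantage over the batch method \eqref{eq:subspace} unless the algorithm is randomized. Two questions about deterministic methods remain.

\begin{openProblem}
For $\kappa\le n^3$, our lower bound requires $d\ge\sqrt{n\kappa^{1/3}}$. What is the deterministic complexity in smaller dimension? In particular, does the bound $\Omega(n\kappa^{1/3})$ persist down to $d=\Theta(\kappa^{1/3})$?
\end{openProblem}

\begin{openProblem}
Theorem~\ref{thm:runtime} uses the rotation invariance of the regularizer. Can a deterministic algorithm achieve the same runtime for the $L_1$-$L_2$ regularizer treated in \cite{SZ}?
\end{openProblem}

\appendix

\section{Proofs of the Upper Bounds}

The first proof combines the orthogonality argument for subspace minimization from \cite{NY} with a bound on the total curvature along orthogonal directions. A related accounting of curvature is used in \cite{KOS1}.

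\begin{proof}[Proof of Theorem~\ref{thm:queries}]
Let $w^*$ minimize $P$, and put $\Delta_t=P(w_t)-P(w^*)$ and $g_t=\nabla P(w_t)$. We may assume $g_t\ne0$, since otherwise $w_t=w^*$. Optimality of $w_t$ gives $g_t\perp V_t$, so the vectors $u_t=g_t/\|g_t\|$ are orthonormal. Each iteration computes $\|g_t\|^2$ and the $n$ numbers $x_i^\top u_t$. These numbers and their predecessors determine $P$ on $V_{t+1}$, and they determine $g_{t+1}$ as a combination of the examples. So an iteration costs $n+1$ inner products.

Along $u_t$, the function $P$ is smooth with constant $h_t=\lambda+\frac1{\gamma n}\sum_i(x_i^\top u_t)^2$. Hence $\Delta_t-\Delta_{t+1}\ge\|g_t\|^2/(2h_t)$. Suppose that $\Delta_{s+m}>\Delta_s/2$, and let all sums below range over $s\le t<s+m$. Telescoping and Bessel's inequality give
\[
\sum_t\frac{\|g_t\|^2}{h_t}\le\Delta_s,\qquad\sum_th_t\le\lambda(m+\kappa).
\]
Since $w_t-w_s\in V_t$, convexity gives $\Delta_s/2\le\Delta_t\le g_t^\top(w_t-w^*)=\|g_t\|\,u_t^\top(w_s-w^*)$. By Bessel's inequality and strong convexity,
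\[
\sum_t\frac1{\|g_t\|^2}\le\frac{4\|w_s-w^*\|^2}{\Delta_s^2}\le\frac8{\lambda\Delta_s}.
\]
H\"older's inequality, applied to the three sums, yields $m^3\le8(m+\kappa)$. The error is therefore halved every $O(\kappa^{1/3})$ iterations, and it starts at $\Delta_0\le1$.
\end{proof}

For the second proof we use the guarantee for the outer iteration that is proved in \cite[Section~4]{SZ}. That argument does not depend on the inner solver or on the value of the proximal weight. It accepts any upper bound on the initial error, and we use the bound $1$.

\begin{fact}[\cite{SZ}]\label{fact:outer}
Let $P$ be $\lambda$-strongly convex with $P(0)-\min P\le1$. For $\rho>0$, put $\vartheta=\sqrt{\lambda/(\lambda+2\rho)}$ and $\xi_t=(1+\vartheta^{-2})(1-\vartheta/2)^{t-1}$. Start from $w^{(1)}=y^{(1)}=0$. For $t\ge2$, let $w^{(t)}$ minimize $P(w)+\frac\rho2\|w-y^{(t-1)}\|^2$ to within $\vartheta\xi_{t-1}/(2+2\vartheta^{-2})$, and let
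\[
y^{(t)}=w^{(t)}+\tfrac{1-\vartheta}{1+\vartheta}\left(w^{(t)}-w^{(t-1)}\right).
\]
Then $P(w^{(t)})-\min P\le\xi_t$ for every $t$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:runtime}]
Computing the sketch, its singular vectors and all the numbers $x_i^\top q_l$ takes time $O(ndk)$.

A unit vector $u\in B_j$ is orthogonal to every $q_l$ with $l<2^j$. Thus $\|Yu\|^2\le\|Y\|_F^2/2^j\le nR^2/2^j$, and \eqref{eq:FD} gives $\|Xu\|^2\le3nR^2/2^j$. Since $k\le\kappa$, we have $\lambda\le\rho$. So $F$ is smooth along $B_j$ with constant $3\rho\,2^{J-j}+\lambda+\rho\le\ell_j$. It is also $\rho$-strongly convex.

Whenever \texttt{LazyDescent} tests its while condition, every block gradient has norm at most $\zeta$. Hence $F(w)-\min F\le(J+1)\zeta^2/(2\rho)$, and the returned vector is $\epsilon'$-accurate. Just after $\zeta$ is halved, the error is at most $2(J+1)\zeta^2/\rho$. An update of block $j$ lowers $F$ by at least $\zeta^2/(2\ell_j)=2^{j-J}\zeta^2/(10\rho)$. So the updates made with one value of $\zeta$ satisfy
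\begin{equation}\label{eq:budget}
\sum_{\text{updates}}2^{j-J}\le20(J+1).
\end{equation}

We store the numbers $x_i^\top w$, the coordinates of $w$ and $y$ in the blocks $B_0,\ldots,B_{J-1}$, and their components in $B_J$. For $j<J$, examining the blocks $0,\ldots,j$ and updating block $j$ takes $O(n2^j)$ scalar operations. Examining all the blocks and updating $B_J$ takes $O(n)$ vector operations and $O(nk)$ scalar operations. Since $k\le d$, an update of block $j$ costs $O(nd\,2^{j-J})$ in both cases. By \eqref{eq:budget}, one value of $\zeta$ costs $O(nd(J+1))$, including the last scan, which finds no block to update.

By Fact~\ref{fact:outer}, it suffices to make $O(\sqrt{\kappa/k}\,\log(\kappa/\epsilon))$ outer iterations, and each of them requests an accuracy $\epsilon'\ge\epsilon/\mathrm{poly}(\kappa)$. The losses are nonnegative, so $\frac\lambda2\|w^{(t)}\|^2\le P(w^{(t)})\le1+\xi_1=O(\kappa)$. Hence $\|y^{(t)}\|^2=O(\kappa/\lambda)$. Smoothness of $P$ gives $\|\nabla P(0)\|^2\le2\lambda(\kappa+1)$. As $\lambda\le\rho\le\lambda\kappa$, every call starts with $\|\nabla F(0)\|^2/\rho=O(\kappa^2)$, and so it uses $O(\log(\kappa/\epsilon))$ values of $\zeta$. The total time is
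\[
O\left(ndk+nd\sqrt{\kappa/k}\,\log^3(\kappa/\epsilon)\right),
\]
and the theorem follows from the choice of $k$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AB} A.~Agarwal and L.~Bottou. A lower bound for the optimization of finite sums. In \emph{ICML}, 2015.

\bibitem{Lev} N.~Agarwal, S.~Kakade, R.~Kidambi, Y.~T. Lee, P.~Netrapalli, and A.~Sidford. Leverage score sampling for faster accelerated regression and ERM. arXiv:1711.08426, 2017.

\bibitem{AS} Y.~Arjevani and O.~Shamir. Dimension-free iteration complexity of finite sum optimization problems. In \emph{NIPS}, 2016.

\bibitem{AL} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numerische Mathematik}, 48, 1986.

\bibitem{BBH} A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234, 2023.

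\bibitem{Bar} A.~Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete and Computational Geometry}, 13, 1995.

\bibitem{BDM} R.~Bhattacharjee, G.~Dexter, C.~Musco, A.~Ray, S.~Sachdeva, and D.~P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. In \emph{ITCS}, 2024.

\bibitem{DEM} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65, 2002.

\bibitem{GOS} A.~Gonen, F.~Orabona, and S.~Shalev-Shwartz. Solving ridge regression using sketched preconditioned SVRG. In \emph{ICML}, 2016.

\bibitem{Gur} L.~Gurvits. Classical complexity and quantum entanglement. \emph{Journal of Computer and System Sciences}, 69, 2004.

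\bibitem{KW} P.~Kacham and D.~P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. In \emph{NeurIPS}, 2023.

\bibitem{KOS1} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Solving matrix games with near-optimal matvec complexity. Preprint, 2026.

\bibitem{KOS2} I.~Karmarkar, L.~O'Carroll, and A.~Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026.

\bibitem{Kas} B.~S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41, 1977.

\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In \emph{COLT}, 2025.

\bibitem{LZ} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. \emph{Mathematical Programming}, 171, 2018.

\bibitem{LL} D.~Leventhal and A.~S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Mathematics of Operations Research}, 35, 2010.

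\bibitem{Lib} E.~Liberty. Simple and deterministic matrix sketching. In \emph{KDD}, 2013.

\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM Journal on Computing}, 44, 2015.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Mathematics of Operations Research}, 23, 1998.

\bibitem{RWZ} C.~Rashtchian, D.~P. Woodruff, and H.~Zhu. Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems. In \emph{RANDOM}, 2020.

\bibitem{SDCA} S.~Shalev-Shwartz and T.~Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{Journal of Machine Learning Research}, 14, 2013.

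\bibitem{SZ} S.~Shalev-Shwartz and T.~Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. arXiv:1309.2375, 2013; \emph{Mathematical Programming}, 155, 2016.

\bibitem{SW} D.~A. Spielman and J.~Woo. A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816, 2009.

\bibitem{SY} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Mathematical Programming}, 185, 2021.

\bibitem{Tro} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8, 2015.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NIPS}, 2016.

\end{thebibliography}

\end{document}
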